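# Can step sizes replace samples in forward–backward algorithms for stochastic generalized Nash equilibrium seeking?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed preconditioned forward–backward algorithm for stochastic generalized Nash equilibrium problems with restricted cocoercive pseudogradient. We ask how far its batch sizes $S_k$ can be reduced by tuning the primal and dual steps $\alpha_k,\sigma_k$, if both the decisions and the prices are to converge.

For nonincreasing steps we find the exact threshold. With $T_k=\sum_{j<k}\alpha_j\sigma_j$, one needs $T_k\to\infty$ and $S_k/\log T_k\to\infty$, already in a quadratic game. With equal steps, this condition gives almost sure convergence to the solution set in every game of the class. Hence every unbounded nondecreasing batch sequence can be made to work, and no bounded one can.

In contrast, an explicit non-monotone schedule converges with one sample per iteration whenever some variational equilibrium is interior to the local constraints.

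**Keywords.** Stochastic generalized Nash equilibrium problems, primal–dual splitting, batch sizes.

## 1 Introduction

In a generalized Nash equilibrium problem, several agents minimize their own costs while sharing limited resources. A variational equilibrium comes with a common vector of dual variables, the prices of those resources. Yi and Pavel [2] showed that decisions and prices can be computed over a network by a preconditioned forward–backward (FB) algorithm. Franci and Grammatico [1] extended it to stochastic problems (SGNEPs), where the pseudogradient is only available through samples.

There are two classical ways to control the sampling error. The first is to average batches of increasing size $S_k$. The convergence results in [1], [3], [4] require $\sum_k1/S_k<\infty$. The second is to use one sample and let the steps vanish. Without shared constraints, this is enough for cocoercive games [1, Section 6], [5]. For general inclusions and primal–dual problems, the corresponding results add uniform monotonicity [6], concern averaged iterates [7], or modify the iteration by regularization or bias correction [8], [9], [10].

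The FB algorithm has separate primal and dual steps, and [1, Section 7] suggests letting only the primal one vanish. This raises a question that, to our knowledge, has not been considered: *if all the step sequences can be chosen freely, how large must the batches be for decisions and prices to converge?* Our answer has three parts.

- With equal nonincreasing steps $\gamma_k$, it is enough that $\sum_k\gamma_k^2=\infty$ and that $S_k$ grows faster than $\log\sum_{j<k}\gamma_j^2$ (Section 4).
- No nonincreasing schedule does better, whatever the relative decay of the primal and dual steps. In particular, bounded batches always fail (Section 5).
- Non-monotone steps overcome this barrier. If some equilibrium is interior to the local constraints, the unmodified algorithm converges with a single sample and a schedule that uses no problem data (Section 6).

The closest negative result is due to Hsieh et al. [11]. They show that stochastic extragradient with one step sequence fails on a bilinear game, and they repair it with two sequences that decrease at different rates. We prove that no repair of this kind exists for FB. Persistent errors in the multipliers also occur in stochastic sequential quadratic programming [12], but there each multiplier contains the latest sampling error with a non-vanishing weight. Here that weight may tend to zero arbitrarily fast.

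Some of our tools have precedents. Section 4 combines the Fejér argument of [1], [2] with exponential estimates that are standard in stochastic approximation [13]. Volume arguments for deterministic game dynamics appear in [14], and the corrected energy of alternating gradient steps appears in [15]. Unconventional schedules, with negative steps, stabilize deterministic gradient descent–ascent in [16]. All our steps are positive.

## 2 Notation and preliminaries

Standing Assumptions are in force from the point where they are stated. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_P^2=\langle Pv,v\rangle$. The normal cone of a convex set $C$ is $\mathrm N_C$. Inequalities, minima and positive parts $(\cdot)_+$ of vectors are componentwise. The letters $c,C$ denote positive constants that may change between lines.

## 3 Stochastic generalized Nash equilibrium problems

### 3.1 Problem formulation

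Each agent $i\in\{1,\dots,N\}$ solves

$$\min_{x_i}\ \mathbb E[f_i(x_i,x_{-i},\xi_i)]+g_i(x_i)\quad\text{s.t.}\quad Ax\le b,\tag{1}$$

where $A=[A_1,\dots,A_N]$ has $m$ rows and $b=\sum_ib_i$. Let $g(x)=\sum_ig_i(x_i)$ and $\mathbb F(x)=\operatorname{col}(\mathbb E[\nabla_{x_i}f_i(x,\xi_i)])$. A variational equilibrium (v-SGNE) is a point $x^*$ such that, for some $\lambda^*$,

$$0\in\mathbb F(x^*)+\partial g(x^*)+A^\top\lambda^*,\qquad0\le\lambda^*\perp b-Ax^*\ge0 .$$

**Standing Assumption 1 (Costs and constraints).** Each $f_i$ is convex and continuously differentiable in $x_i$. Each $g_i$ is convex and lower semicontinuous, with nonempty compact domain $\Omega_i$. The mapping $\mathbb F$ is continuous on $\Omega=\prod_i\Omega_i$, and $Ax^\circ<b$ for some $x^\circ\in\Omega$. □

**Standing Assumption 2 (Restricted cocoercivity).** For some $\beta>0$, all $x\in\Omega$ and every v-SGNE $x^*$,
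$$\langle\mathbb F(x)-\mathbb F(x^*),x-x^*\rangle\ge\beta\|\mathbb F(x)-\mathbb F(x^*)\|^2.\qquad\square$$

At iteration $k$, the estimate $\hat F^k$ is the average of $\operatorname{col}(\nabla_{x_i}f_i(x^k,\xi_i))$ over $S_k$ fresh independent copies of $(\xi_1,\dots,\xi_N)$. Let $\epsilon_k=\hat F^k-\mathbb F(x^k)$, and let $\mathcal F_k$ be generated by the earlier samples.

**Standing Assumption 3 (Sampling).** The sequence $(S_k)$ is deterministic and nondecreasing. For some $\varsigma>0$ and all vectors $w$,
$$\mathbb E[e^{\langle w,\epsilon_k\rangle}\mid\mathcal F_k]\le e^{\varsigma^2\|w\|^2/(2S_k)}.\qquad\square$$

This bound holds when the error of one sample is sub-Gaussian, uniformly on $\Omega$.

### 3.2 Preconditioned forward–backward algorithm

The agents communicate over a connected undirected graph with Laplacian $L$. Agent $i$ keeps a copy $\lambda_i$ of the prices and an auxiliary variable $z_i$. Let $\mathbf L=L\otimes I_m$, $\mathbf A=\operatorname{diag}(A_i)$, $\mathbf b=\operatorname{col}(b_i)$ and $\omega=(x,z,\boldsymbol\lambda)$.

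**Algorithm 1** ([1], [2]). Given $x^0\in\Omega$, $z^0$ and $\boldsymbol\lambda^0\ge0$, iterate

$$\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\alpha_kg}\big[x^k-\alpha_k(\hat F^k+\mathbf A^\top\boldsymbol\lambda^k)\big],\\
z^{k+1}&=z^k-\nu_k\mathbf L\boldsymbol\lambda^k,\\
\boldsymbol\lambda^{k+1}&=\big(\boldsymbol\lambda^k+\sigma_k[\mathbf A(2x^{k+1}-x^k)-\mathbf b+\mathbf L(2z^{k+1}-z^k)-\mathbf L\boldsymbol\lambda^k]\big)_+ .
\end{aligned}$$

The steps are positive, deterministic and common to the agents. The sum $\sum_iz_i^k$ is constant and does not affect the other variables, so we work throughout in the subspace $\sum_iz_i=0$.

Define
$$\bar{\mathcal A}(\omega)=\begin{bmatrix}\mathbb F(x)\\0\\\mathbf b+\mathbf L\boldsymbol\lambda\end{bmatrix},\quad
\bar{\mathcal B}(\omega)=\begin{bmatrix}\partial g(x)+\mathbf A^\top\boldsymbol\lambda\\\mathbf L\boldsymbol\lambda\\\mathrm N_{\mathbb R^{Nm}_{\ge0}}(\boldsymbol\lambda)-\mathbf Ax-\mathbf Lz\end{bmatrix},\quad
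G=\begin{bmatrix}0&0&\mathbf A^\top\\0&0&\mathbf L\\\mathbf A&\mathbf L&0\end{bmatrix}.$$

With $\Phi_k=\operatorname{diag}(\alpha_k^{-1}I,\nu_k^{-1}I,\sigma_k^{-1}I)-G$, Algorithm 1 is the expansion of the compact iteration in [1, Section 4.2]:

$$\Phi_k(\omega^k-\omega^{k+1})\in\bar{\mathcal A}(\omega^k)+(\epsilon_k,0,0)+\bar{\mathcal B}(\omega^{k+1}).\tag{2}$$

The set $\mathcal Z=\operatorname{zer}(\bar{\mathcal A}+\bar{\mathcal B})$ is nonempty. Its $(x,\boldsymbol\lambda)$-components are the pairs $(x^*,\mathbf1\otimes\lambda^*)$ formed by a v-SGNE and its prices [2, Theorem 2], [1, Lemma 1]. The operator $\bar{\mathcal B}$ is maximally monotone, and $\bar{\mathcal A}$ is $\theta$-cocoercive with respect to the points of $\mathcal Z$, where $\theta=\min\{\beta,1/\|L\|\}$.

## 4 Convergence analysis with slowly increasing batches

Let $\tau_k=\alpha_k\sigma_k$ and $T_k=\sum_{j<k}\tau_j$. The threshold is the condition

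$$T_k\to\infty\qquad\text{and}\qquad\frac{S_k}{\log T_k}\to\infty .\tag{3}$$

**Theorem 1.** Let $\alpha_k=\nu_k=\sigma_k=\gamma_k$ be nonincreasing, with
$$\lim_k\gamma_k<\bar\gamma:=\min\{1,(2\|G\|+1/\theta)^{-1}\}.$$
If (3) holds, then $\operatorname{dist}(\omega^k,\mathcal Z)\to0$ a.s. If in addition $\sum_k\gamma_k^2/S_k<\infty$, then $(\omega^k)$ converges a.s. to a point of $\mathcal Z$.

*Proof.* See Appendix B. ∎

For instance, with $\gamma_k=(k+1)^{-1/2}$, batches of order $(\log\log k)^2$ give convergence to $\mathcal Z$. This is a statement on the samples needed per iteration, not on total sample complexity.

## 5 A matching lower bound for all nonincreasing steps

### 5.1 A benchmark game

Take any $N$ and any connected graph. The decisions are scalar, $g_i$ is the indicator function of $[-1,1]$, and

$$f_i(x,\xi_i)=\tfrac12\sum_j(x_j-\bar x)^2-(1-\xi_i)x_i,\qquad A_i=1,\quad b_i=0.\tag{4}$$

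A bar denotes the average over the agents. The $\xi_i$ are independent $\mathcal N(0,s^2)$ variables, with $s>0$ arbitrarily small. The pseudogradient $\mathbb F(x)=x-\bar x\mathbf1-\mathbf1$ is $1$-cocoercive, and all the Standing Assumptions hold. The only v-SGNE is $x^*=0$, with price $\lambda^*=1$.

**Theorem 2.** Let $(\alpha_k)$ and $(\sigma_k)$ be nonincreasing, and let $(\nu_k)$ and the initial point be arbitrary. If, in the game (4), $(x^k,\boldsymbol\lambda^k)\to(0,\mathbf1)$ with positive probability, then (3) holds.

*Proof.* See Appendix C. ∎

The proof compares two effects on the pair formed by the average decision and the average price. One iteration contracts areas by the factor $1-\tau_k$. One sampling error, a quarter of an oscillation later, enters the price with weight about $\sqrt{\tau_k}$. Thus contraction and added variance are both of order $\tau_k$, however this product is split between $\alpha_k$ and $\sigma_k$.

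For $\alpha_k\asymp k^{-p}$ and $\sigma_k\asymp k^{-q}$, Theorem 2 gives the following requirements.

| Steps | Necessary batch sizes |
|---|---|
| $p+q<1$, including constant steps | $S_k/\log k\to\infty$ |
| $p+q=1$ | $S_k/\log\log k\to\infty$ |
| $p+q>1$ | no batch sizes suffice |

By Theorem 1, the first two are also sufficient when the steps are equal and eventually small.

**Corollary 1.** The following are equivalent.

1. The sequence $(S_k)$ is unbounded.
2. Some nonincreasing steps make $(\omega^k)$ converge a.s. to a point of $\mathcal Z$ in every game that satisfies the Standing Assumptions.
3. Some nonincreasing steps give convergence to the solution with positive probability in the game (4).

*Proof.* Statement 2 implies 3, and 3 implies 1 by Theorem 2. Given 1, choose $0=k_0<k_1<\cdots$ with strictly increasing gaps and $S_{k_n}\ge n^2$. Set $\gamma_k^2=1/(k_{n+1}-k_n)$ for $k_n\le k<k_{n+1}$. Then $\gamma_k\downarrow0$, $T_{k_n}=n$, condition (3) holds and $\sum_k\gamma_k^2/S_k<\infty$. Theorem 1 gives 2. ∎

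**Remark 1.** Conjecture 1 in [1] asserts convergence with one sample, a vanishing primal step and constant dual steps. If it is read as a statement on the whole primal–dual sequence, Theorem 2 disproves it, together with every variant with nonincreasing steps. Theorem 2 does not exclude convergence of the decisions alone. □

### 5.2 Accuracy of the price with a constant batch

Let $S_k\equiv S$. The sample mean of the values $1-\xi_i$ drawn in one iteration estimates $\lambda^*$ with variance $v=s^2/(NS)$. The next result says that the algorithm cannot keep its price more accurate than the sample mean of *two* iterations.

**Proposition 1.** Consider (4) with no local constraints and with the equality constraint $\sum_ix_i=0$, so that Algorithm 1 has no projections. If $(\alpha_k)$ and $(\sigma_k)$ are nonincreasing and $\mathbb E[(\bar x^k)^2]\to0$, then
$$\limsup_k\mathbb E[(\bar\lambda^k-1)^2]\ge v/2 .$$
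The bound is attained for constant $\sigma_k$ and $\alpha_k=(k+1)^{-p}$, $0<p<1$.

*Proof.* See Appendix C. ∎

## 6 Convergence with one sample and non-monotone steps

We now group the iterations into cycles $n=1,2,\dots$. Let $\vartheta_n=n^{-3/5}$ and $a_n=n^{-2/5}+\vartheta_n$. Cycle $n$ has $n+1$ iterations, with

$$(\alpha_k,\nu_k,\sigma_k)=\begin{cases}(n^{-7/5},\,n^{-3},\,n^{-3})&\text{in the first }n\text{ iterations},\\(\vartheta_n,\,a_n,\,a_n)&\text{in the last one.}\end{cases}\tag{5}$$

Over a cycle, the primal and the dual steps have almost the same sum, as in Theorem 1. Since their peaks coincide, we also have $\sum_k\alpha_k\sigma_k=\infty$ and $\sum_k\alpha_k^2<\infty$, which is impossible for equal steps.

**Theorem 3.** Let $g_i$ be the indicator function of $\Omega_i$, and suppose that some v-SGNE lies in the interior of $\Omega$. With $S_k\equiv1$ and the steps (5), the sequence $(\omega^k)$ converges a.s. to a point of $\mathcal Z$.

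*Proof.* See Appendix D. ∎

The shared constraints may be active or degenerate, and neither the equilibrium nor its prices need be unique. The proof only uses that the errors have zero conditional mean and bounded conditional variance. Since the game (4) is covered, monotonicity of the steps cannot be removed from Theorem 2.

## 7 An open problem

We do not know whether some schedule gives single-sample convergence without the interiority assumption. At a boundary equilibrium, the projection turns the noise of the last primal step of a cycle into a bias. Its effect on the prices has order $a_n\vartheta_n$, the same as the contraction that our proof uses. Steps that differ between agents are also outside the scope of Theorem 2.

## 8 Conclusion

With shared constraints and a cocoercive pseudogradient, nonincreasing steps cannot replace increasing batches if the prices are to converge. The required growth is logarithmic in $\sum_{j<k}\alpha_j\sigma_j$, and equal steps attain this threshold. For interior equilibria, non-monotone steps remove the need for batches.

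## Appendix A: Sequences of random variables

**Lemma 1 (Robbins–Siegmund [17]).** Let $V_k,a_k,b_k,c_k$ be nonnegative and adapted, with
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+a_k)V_k+b_k-c_k.$$
Then, a.s. on the event $\sum_k(a_k+b_k)<\infty$, the sequence $(V_k)$ converges and $\sum_kc_k<\infty$.

We also use three standard facts.

- **(F1)** Suppose that $\|\omega_n-\omega^*\|$ converges a.s. for each $\omega^*$ in a dense subset of $\mathcal Z$, and that $(\omega_n)$ a.s. has a cluster point in $\mathcal Z$. Then $(\omega_n)$ converges a.s. to a point of $\mathcal Z$. Indeed, a countable dense subset shows that a.s. the distances to all points of $\mathcal Z$ converge.
- **(F2)** Let $Y_j$ be $\mathcal F_{j+1}$-measurable, with $\mathbb E[e^{tY_j}\mid\mathcal F_j]\le e^{t^2v_j/2}$ for all $t$ and deterministic $v_j$. Then $\mathbb P(\max_l|\sum_{j\le l}Y_j|\ge\delta)\le2\exp(-\delta^2/(2\sum_jv_j))$.
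- **(F3)** A series of nonnegative adapted variables converges a.s. on the event where the series of their one-step conditional expectations converges.

## Appendix B: Proof of Theorem 1

Discarding finitely many iterations, we assume $\gamma_k\le\bar\gamma$. Then $P_k=I-\gamma_kG$ satisfies $\frac12I\preceq P_k\preceq\frac32I$.

**Lemma 2.** For every $\omega^*\in\mathcal Z$,
$$\|\omega^{k+1}-\omega^*\|_{P_k}^2\le\|\omega^k-\omega^*\|_{P_k}^2-\tfrac14\|\omega^{k+1}-\omega^k\|^2-2\gamma_k\langle\epsilon_k,x^k-x^*\rangle+4\gamma_k^2\|\epsilon_k\|^2 .$$

*Proof.* Let $\Delta=\omega^{k+1}-\omega^k$ and $D=\bar{\mathcal A}(\omega^k)-\bar{\mathcal A}(\omega^*)$. By (2) and monotonicity of $\bar{\mathcal B}$, the left side is at most
$$\|\omega^k-\omega^*\|^2_{P_k}-\|\Delta\|_{P_k}^2-2\gamma_k\langle D,\omega^{k+1}-\omega^*\rangle-2\gamma_k\langle\epsilon_k,x^{k+1}-x^*\rangle .$$
Cocoercivity gives
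$$-2\langle D,\omega^{k+1}-\omega^*\rangle\le-2\theta\|D\|^2+2\|D\|\|\Delta\|\le\|\Delta\|^2/(2\theta).$$
Hence the second and third terms sum to at most $-\frac12\|\Delta\|^2$. Finally, $2\gamma_k\|\epsilon_k\|\|\Delta\|\le\frac14\|\Delta\|^2+4\gamma_k^2\|\epsilon_k\|^2$. ∎

In particular, the noise-free iteration with step $\bar\gamma$ is quasi-nonexpansive. Its fixed point set $\mathcal Z$ is therefore closed and convex.

**Lemma 3.** If $t_n\in(\bar{\mathcal A}+\bar{\mathcal B})(\omega_n)$ and $t_n\to0$, then $\operatorname{dist}(\omega_n,\mathcal Z)\to0$.

*Proof.* The graph of the operator is closed, so it suffices to show that $(\omega_n)$ is bounded. Write $t_n=(t_n^x,t_n^z,t_n^\lambda)$. We have $x_n\in\Omega$, $\mathbf L\boldsymbol\lambda_n=t_n^z\to0$ and
$$\mathbf Lz_n\le\mathbf b+\mathbf L\boldsymbol\lambda_n-\mathbf Ax_n-t_n^\lambda.$$
The entries of $\mathbf Lz_n$ are bounded above and sum to zero, so $(z_n)$ is bounded. Next, the subgradient inequality gives
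$$\langle t_n^x,x_n-x^\circ\rangle+\langle t_n^\lambda,\boldsymbol\lambda_n\rangle\ge\langle\mathbb F(x_n),x_n-x^\circ\rangle+g(x_n)-g(x^\circ)-\langle\mathbf L\boldsymbol\lambda_n,z_n\rangle+\langle\boldsymbol\lambda_n,\mathbf b-\mathbf Ax^\circ\rangle .$$
Since $\boldsymbol\lambda_n=\mathbf1\otimes\bar\lambda_n+o(1)$ with $\bar\lambda_n\ge0$, and $Ax^\circ<b$, the right side is at least $c\|\boldsymbol\lambda_n\|-C$. The left side is $o(1+\|\boldsymbol\lambda_n\|)$, so $(\boldsymbol\lambda_n)$ is bounded. ∎

*Proof of Theorem 1.* Let $\kappa_k=e^{2\|G\|\gamma_k}\in[1,e]$. Since $P_{k+1}\preceq(1+2\|G\|(\gamma_k-\gamma_{k+1}))P_k$, we have $\kappa_{k+1}P_{k+1}\preceq\kappa_kP_k$. Let
$$V_k=\kappa_k\min_{\omega^*\in\mathcal Z}\|\omega^k-\omega^*\|_{P_k}^2,$$
and let $x_k^*$ be the primal component of the minimizer.

By (2), the vector
$$\Phi_k(\omega^k-\omega^{k+1})-(\epsilon_k,0,0)+\bar{\mathcal A}(\omega^{k+1})-\bar{\mathcal A}(\omega^k)$$
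belongs to $(\bar{\mathcal A}+\bar{\mathcal B})(\omega^{k+1})$, and $\bar{\mathcal A}$ is uniformly continuous. By Lemma 3, for each $\rho>0$ there is thus $c_\rho>0$ such that
$$V_{k+1}\ge\rho\quad\Longrightarrow\quad\gamma_k^{-2}\|\omega^{k+1}-\omega^k\|^2+\|\epsilon_k\|^2\ge4c_\rho.$$
With $Y_k=-2\kappa_k\gamma_k\langle\epsilon_k,x^k-x_k^*\rangle$, Lemma 2 gives
$$V_{k+1}\le V_k-c_\rho\tau_k\mathbb 1_{\{V_{k+1}\ge\rho\}}+Y_k+C\tau_k\|\epsilon_k\|^2.\tag{6}$$

Consider the blocks $I_n=\{k:n\le T_k<n+1\}$, for which $\sum_{I_n}\tau_k\le2$. Let $S^{(n)}$ be the smallest batch size in $I_n$. By (3), $S^{(n)}/\log n\to\infty$.

Since $\Omega$ is bounded, (F2) shows that some partial sum of the $Y_k$ in $I_n$ exceeds $\delta$ in modulus with probability at most $2e^{-c\delta^2S^{(n)}}$. Standing Assumption 3 also gives $\mathbb E[e^{cS_k\|\epsilon_k\|^2}]\le2$ for some $c>0$. By the inequalities of Jensen and Markov,
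$$\mathbb P\Big(\sum_{I_n}\tau_k\|\epsilon_k\|^2\ge\delta\Big)\le2e^{-c\delta S^{(n)}/2}.$$
Both bounds are summable in $n$ for every $\delta>0$. An interval $[k,l)$ meets at most $T_l-T_k+2$ blocks. Hence, by the Borel–Cantelli lemma and (6), there is a.s. a sequence $\delta_k\to0$ such that
$$V_l\le V_k-(c_\rho-\delta_k)(T_l-T_k)+2\delta_k\qquad\text{whenever }V_{k+1},\dots,V_l\ge\rho .$$
As $T_l\to\infty$, we have $V_k<\rho$ infinitely often. Applying the same inequality from the last such index before $l$ gives $\limsup_lV_l\le\rho$. Thus $V_k\to0$ a.s.

If $\sum_k\gamma_k^2/S_k<\infty$, Lemmas 1 and 2 show that $\kappa_k\|\omega^k-\omega^*\|_{P_k}^2$ converges a.s. for each $\omega^*\in\mathcal Z$. We conclude by (F1), in the norm induced by $\lim_kP_k$. ∎

## Appendix C: Proofs of Section 5

Let $y_k=\bar x^k$ and $u_k=\bar\lambda^k-1$. When no projection is active, averaging Algorithm 1 removes all the Laplacian terms and gives

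$$\begin{bmatrix}y_{k+1}\\u_{k+1}\end{bmatrix}=M_k\begin{bmatrix}y_k\\u_k\end{bmatrix}-p_ke_k,\qquad M_k=\begin{bmatrix}1&-\alpha_k\\\sigma_k&1-2\tau_k\end{bmatrix},\quad p_k=\begin{bmatrix}\alpha_k\\2\tau_k\end{bmatrix}.\tag{7}$$

The $e_k$ are independent centered Gaussian variables with variance $v_k=s^2/(NS_k)$, and $\det M_k=1-\tau_k$.

For a starting index $K$ and $\mu\in\{0,1\}$, define
$$C_K=0,\qquad C_{k+1}=(1-\tau_k)^\mu M_kC_kM_k^\top+v_kp_kp_k^\top ,$$
and let $\Lambda_k$ be the lower right entry of $C_k$. For $\mu=0$, $C_k$ is the covariance of (7) started from zero at time $K$. For $\mu=1$, the contribution of $e_j$ to $C_k$ is discounted by $\prod_{j<i<k}(1-\tau_i)$.

**Lemma 4.** Let $(\alpha_k)$ and $(\sigma_k)$ be nonincreasing, with $\tau_k\to0$ and $\tau_K\le\frac12$. Suppose that $\det C_k\to0$, and let $l(k)=k+1+\lceil\pi/(2\sqrt{\tau_k})\rceil$. Then $T_k\to\infty$. Moreover, for each $\eta\in(0,1)$ there is a set $\mathcal K$ with $\sum_{k\notin\mathcal K}\tau_k<\infty$ and
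$$\limsup_n\frac1{T_n}\sum_{k\in\mathcal K,\,k<n}\frac{\tau_kv_k}{\Lambda_{l(k)}}\le\frac{2+2\mu}{1-\eta}.\tag{8}$$

*Proof. Area balance.* The row vector $(-2\sigma_{K+1},1)$ annihilates $p_{K+1}$ and maps $M_{K+1}p_K$ to $\alpha_K(2\sigma_K-\sigma_{K+1})>0$. Hence $C_k\succ0$ for $k\ge K+2$. For these $k$, let $\iota_k=v_kp_k^\top C_{k+1}^{-1}p_k$. Computing $\det(C_{k+1}-v_kp_kp_k^\top)$ in two ways gives
$$(1-\iota_k)\det C_{k+1}=(1-\tau_k)^{2+2\mu}\det C_k.$$
Since $\iota_k\le-\log(1-\iota_k)$, it follows that
$$0\le\sum_{k=K+2}^{n-1}\iota_k\le\log\frac{\det C_n}{\det C_{K+2}}-(2+2\mu)\sum_{k=K+2}^{n-1}\log(1-\tau_k).$$
As $\det C_n\to0$, this forces $T_n\to\infty$ and
$$\sum_{k=K+2}^{n-1}\iota_k\le(2+2\mu+o(1))T_n.\tag{9}$$

*The steps rarely change within an oscillation.* Fix a small $\eta'>0$. Let $\mathcal K$ consist of the sufficiently large $k$ with $\tau_{l(k)}\ge(1-\eta')\tau_k$. The sets
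$$B_i=\{k:(1-\eta')^{i+1}<\tau_k\le(1-\eta')^i\}$$
are finite intervals. If a large $k\in B_i$ is not in $\mathcal K$, then $l(k)\notin B_i$, so $k$ is among the last $O((1-\eta')^{-i/2})$ elements of $B_i$. These contribute $O((1-\eta')^{i/2})$ to $\sum_k\tau_k$, which is summable in $i$.

*Effect of one error.* Let $k\in\mathcal K$ and $h=\sqrt{\tau_k}$. Since both step sequences are nonincreasing, $\alpha_j/\alpha_k$ and $\sigma_j/\sigma_k$ lie in $[1-\eta',1]$ for $k\le j\le l(k)$. In the coordinates $(\sqrt{\sigma_k/\alpha_k}\,y,u)$, the vector $p_k$ becomes $h(1,2h)^\top$, and $M_j$ becomes
$$\begin{bmatrix}1&-h\alpha_j/\alpha_k\\h\sigma_j/\sigma_k&1-2\tau_j\end{bmatrix}.$$
This is the rotation by $h$, up to $O(\eta'h+h^2)$. Hence $M_{l(k)-1}\cdots M_{k+1}$ becomes the rotation by $\pi/2$, up to $O(\eta'+h)$, with absolute constants.

Let $w^\top$ be the second row of this product in the original coordinates. Then $w^\top p_k=h(1+O(\eta'+h))$. The discount over these iterations is $1-O(h)$, so
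$$\Lambda_{l(k)}\ge(1-O(h))\,w^\top C_{k+1}w.$$
By the Cauchy–Schwarz inequality, $v_k(w^\top p_k)^2\le\iota_k\,w^\top C_{k+1}w$. For $\eta'$ small and $k$ large we obtain $(1-\eta)\tau_kv_k/\Lambda_{l(k)}\le\iota_k$, and (9) gives (8). ∎

*Proof of Theorem 2. Reduction.* On the event of convergence, the projections are eventually inactive. Hence, for all large $K$, with positive probability (7) holds for $k\ge K$ and $(y_k,u_k)\to0$.

Let $(\chi_k)$ solve (7) with $\chi_K=0$. This centered Gaussian process is independent of $\mathcal F_K$. By Fubini's theorem, there is a deterministic sequence $(m_k)$ with $\mathbb P(m_k+\chi_k\to0)>0$. For an independent copy $\chi'$, we get $\mathbb P(\chi_k-\chi'_k\to0)>0$. Since $\chi-\chi'$ has the law of $\sqrt2\chi$,
$$\mathbb P(\chi_k\to0)>0.\tag{10}$$
This implies $\operatorname{Cov}(\chi_k)\to0$. Otherwise $\mathbb P(\|\chi_k\|\le\delta)\le C\delta$ for all $\delta$ along a subsequence, which contradicts (10).

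*Case $\inf_k\tau_k>0$.* Here $T_k\asymp k$ and $\inf_k\alpha_k>0$, so (7) and (10) give $\mathbb P(e_k\to0)>0$. By independence, $\sum_k\mathbb P(|e_k|>\delta)<\infty$ for every $\delta>0$. The terms are nonincreasing and at least $ce^{-\delta^2/v_k}$, so $ke^{-\delta^2/v_k}\to0$. As $\delta$ is arbitrary, $S_k/\log k\to\infty$.

*Case $\tau_k\to0$.* Apply Lemma 4 with $\mu=1$ and $\eta=\frac12$, which is allowed because $C_k\preceq\operatorname{Cov}(\chi_k)$. It gives $T_k\to\infty$. Suppose that $S_n\le C_0\log T_n$ for infinitely many $n$, and let $n$ be such an index, large.

By (8), the indices $k\in\mathcal K$, $k<n$, with $\Lambda_{l(k)}<v_k/32$ have total weight $\sum\tau_k\le(\frac14+o(1))T_n$. Therefore the indices $k<n$ with
$$T_k\ge T_n/4\qquad\text{and}\qquad\Lambda_{l(k)}\ge v_n/32$$
have weight at least $(\frac12-o(1))T_n$. Among them, choose greedily $k_1<\dots<k_J$ with $T_{k_{i+1}}-T_{k_i}\ge2\sqrt{T_n}$ and $J\ge\sqrt{T_n}/5$. Let $l_i=l(k_i)$. Since $T_{l(k)}-T_k\to0$, we have $T_{l_{i+1}}-T_{l_i}\ge\sqrt{T_n}$.

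Because of the discount, the errors $e_j$ with $j<l_i$ contribute at most $Ce^{-\sqrt{T_n}}$ to $\Lambda_{l_{i+1}}$. Given these errors, the second coordinate of $\chi_{l_{i+1}}$ is thus Gaussian with variance at least
$$v_n/32-Ce^{-\sqrt{T_n}}\ge v_n/64.$$
Whatever its conditional mean, it exceeds $\delta$ in modulus with conditional probability at least $ce^{-64\delta^2/v_n}$. For a small $\delta$ independent of $n$, this is at least $cT_n^{-1/4}$. Consequently,
$$\mathbb P\big(\|\chi_{l_i}\|\le\delta\text{ for all }i\le J\big)\le(1-cT_n^{-1/4})^{J-1}\to0 .$$
Since $l_1\to\infty$ with $n$, this contradicts (10). ∎

*Proof of Proposition 1.* Now (7) holds for all $k$. Since $\mathbb E[y_{k+1}^2]\ge\alpha_k^2v$, we have $\tau_k\to0$. Assume that $\bar\Lambda=\limsup_k\mathbb E[u_k^2]$ is finite. With $\mu=0$, the matrix $C_k$ is dominated by the second moment matrix of $(y_k,u_k)$, so $\det C_k\to0$. Then (8) gives $\bar\Lambda\ge(1-\eta)v/2$ for every $\eta$.

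For the last claim, let $\Sigma_k$ be the second moment matrix of $(\sqrt{\sigma_k/\alpha_k}\,y_k,u_k)$, let $h_k=\sqrt{\tau_k}$, and define
$$M(h)=\begin{bmatrix}1&-h\\h&1-2h^2\end{bmatrix},\quad H(h)=\begin{bmatrix}1&-h\\-h&1\end{bmatrix},\quad\Sigma(h)=\frac v{4-3h^2}\begin{bmatrix}2&3h\\3h&2+3h^2\end{bmatrix}.$$
Direct multiplication shows that
$$M^\top HM=(1-h^2)H,\qquad\Sigma=M\Sigma M^\top+vh^2(1,2h)^\top(1,2h).$$
The scaling of $y_k$ and the value of $h_k$ change by factors $1+O(1/k)$ per iteration. Hence $d_k=\|H(h_k)^{1/2}(\Sigma_k-\Sigma(h_k))H(h_k)^{1/2}\|$ satisfies, for large $k$,
$$d_{k+1}\le(1-\tau_k+C/k)d_k+C/k.$$
Since $k\tau_k\to\infty$, we get $d_k\to0$, that is, $\Sigma_k\to\frac v2I$. Thus $\mathbb E[y_k^2]\to0$ and $\mathbb E[u_k^2]\to v/2$. ∎

## Appendix D: Proof of Theorem 3

Fix $\omega^*\in\mathcal Z$ such that $\Omega$ contains the ball of radius $\rho>0$ around $x^*$. Then $\mathbb F(x^*)+\mathbf A^\top\boldsymbol\lambda^*=0$.

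Consider cycle $n$, with $n$ large, and write $a=a_n$ and $\vartheta=\vartheta_n$. Let $\omega=(x,z,\boldsymbol\lambda)$ and $\omega^+$ be the states at its beginning and end. A tilde denotes the difference from $\omega^*$. Set
$$w=\mathbf A^\top\tilde{\boldsymbol\lambda},\qquad R=1+\|\tilde\omega\|,\qquad\varphi_k=\mathbb F(x^k)-\mathbb F(x^*).$$
Sums over $k$ run over the cycle, so $\sum\alpha_k=a$ and $\sum\alpha_k^2\le2a^3$.

Let $\mathbb E_n$ be the expectation conditional on the past at the beginning of the cycle. We write $X\lesssim X'$ if $\mathbb E_nX\le\mathbb E_nX'+\eta_nR^2$ for a deterministic summable sequence $(\eta_n)$. Since $\sum_na_n^3<\infty$, this notation absorbs all terms $O(a^3R^2)$.

The first $n$ iterations move $(z,\boldsymbol\lambda)$ by $O(n^{-2}R)$ in total. Up to errors $O(\alpha_kn^{-2}R)$ in the first line and $O(n^{-2}R)$ in the second, the cycle therefore reads

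$$\begin{aligned}
&x^{k+1}=x^k-\alpha_k(w+\varphi_k+\epsilon_k)-r_k,\qquad r_k\in\mathrm N_\Omega(x^{k+1}),\\
&z^+=z-a\mathbf L\boldsymbol\lambda,\qquad\boldsymbol\lambda^+=(\boldsymbol\lambda+aq)_+ .
\end{aligned}\tag{11}$$

Here $q=\mathbf A\hat x-\mathbf b+\mathbf L(2z^+-z)-\mathbf L\boldsymbol\lambda$ and $\hat x=x^++\delta$, where $\delta$ is the last primal increment of the cycle. The omitted errors change each energy estimate below by $O(n^{-2}R^2)$, so we no longer display them.

Since $\langle r_k,\tilde x^{k+1}\rangle\ge\rho\|r_k\|$, expanding the squares and using cocoercivity gives
$$\|\tilde x^+\|^2\lesssim\|\tilde x\|^2-2\sum\alpha_k\langle w,\tilde x^k\rangle-2\beta\sum\alpha_k\|\varphi_k\|^2-2\rho\sum\|r_k\| .\tag{12}$$

**Step 1: a rough bound.** From $\langle r_k,x^{k+1}-x^k\rangle\ge0$ and Young's inequality,
$$\langle w,x^{k+1}-x^k\rangle\le\tfrac14\alpha_k\|\varphi_k+\epsilon_k\|^2.$$
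Thus $\mathbb E_n\langle w,\hat x-x^k\rangle\le Ca$ throughout the cycle, and (12) yields
$$\|\tilde x^+\|^2\lesssim\|\tilde x\|^2-2a\langle w,\hat x-x^*\rangle+Ca^2.$$

The update of $\zeta=(z,\boldsymbol\lambda)$ is an FB step of size $a$ with $x$ frozen at $x^*$. Its metric is $P'_n=\begin{bmatrix}I&-a\mathbf L\\-a\mathbf L&I\end{bmatrix}$, and it has the bounded error $-\mathbf A(\hat x-x^*)$ in the $\boldsymbol\lambda$-component. The computation of Lemma 2 gives
$$\|\tilde\zeta^+\|^2_{P'_n}\lesssim\|\tilde\zeta\|^2_{P'_n}+2a\langle w,\hat x-x^*\rangle+Ca^2.$$
As $(a_n)$ is decreasing, the changes of metric are summable. Hence $W_n=1+\|\tilde x\|^2+\|\tilde\zeta\|^2_{P_n'}$ satisfies $W_{n+1}\lesssim W_n+Ca_n^2$. Lemma 1, applied to $n^{-2/5}W_n$, shows that $R=O(n^{1/5})$ a.s. In particular,
$$aR\to0\quad\text{a.s.}\tag{13}$$

**Step 2: expansion to second order.** Define
$$\begin{aligned}
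\mathcal D&=a\|\mathbf L\boldsymbol\lambda\|+\mathbb E_n\sum(\alpha_k\|\varphi_k\|+\|r_k\|),\\
\mathcal E&=2a\langle\boldsymbol\lambda,\mathbf L\boldsymbol\lambda\rangle+2\,\mathbb E_n\sum(\beta\alpha_k\|\varphi_k\|^2+\rho\|r_k\|).
\end{aligned}$$
Let $t_k$ be the sum of the primal steps of the cycle before iteration $k$. By (11),
$$\mathbb E_nx^k=x-t_kw+O(\mathcal D),\qquad\mathbb E_nx^+=x-aw+O(\mathcal D),\qquad\mathbb E_n\hat x=x-(a+\vartheta)w+O(\mathcal D).$$
Since $2\sum\alpha_kt_k\le a^2$, the coupling term in (12) satisfies
$$-2\sum\alpha_k\langle w,\tilde x^k\rangle\lesssim-2a\langle w,\tilde x\rangle+a^2\|w\|^2+CaR\mathcal D.$$
For the auxiliary variable,
$$\|\tilde z^+\|^2\lesssim\|\tilde z\|^2-2a\langle\mathbf L\boldsymbol\lambda,\tilde z\rangle+CaR\mathcal D.$$

Let $d=\boldsymbol\lambda^+-\boldsymbol\lambda$ and $p=d-aq$. Then $p\ge0$ and $\langle p,\boldsymbol\lambda^+\rangle=0$, so
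$$\|\tilde{\boldsymbol\lambda}^+\|^2-\|\tilde{\boldsymbol\lambda}\|^2=\langle\tilde{\boldsymbol\lambda}+\tilde{\boldsymbol\lambda}^+,aq+p\rangle\le2a\langle\tilde{\boldsymbol\lambda},q\rangle+a\langle d,q\rangle+\langle\boldsymbol\lambda,p\rangle .$$
We have $\langle\tilde{\boldsymbol\lambda},\mathbf Ax^*-\mathbf b+\mathbf Lz^*\rangle\le0$ and $\mathbf L\boldsymbol\lambda^*=0$. Hence
$$2a\langle\tilde{\boldsymbol\lambda},q\rangle\lesssim2a\langle w,\tilde x\rangle-2a(a+\vartheta)\|w\|^2+2a\langle\mathbf L\boldsymbol\lambda,\tilde z\rangle-2a\langle\boldsymbol\lambda,\mathbf L\boldsymbol\lambda\rangle+CaR\mathcal D.$$
Adding these estimates gives
$$\|\tilde\omega^+\|^2\lesssim\|\tilde\omega\|^2+a\langle d,q\rangle-a(a+2\vartheta)\|w\|^2+\langle\boldsymbol\lambda,p\rangle-\mathcal E+CaR\mathcal D.\tag{14}$$

**Step 3: two corrections.** The terms $a\langle d,q\rangle$ and $\langle\boldsymbol\lambda,p\rangle$ can have order $a^2$, which is not summable. We turn them into telescoping differences.

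Let $\Gamma(\omega)=\langle\tilde{\boldsymbol\lambda},\mathbf Ax-\mathbf b+\mathbf Lz\rangle$. Then
$$\Gamma(\omega^+)-\Gamma(\omega)=\langle d,\,q-\mathbf A\delta+a\mathbf L^2\boldsymbol\lambda+\mathbf L\boldsymbol\lambda\rangle+\langle w,x^+-x\rangle-a\|\mathbf L\boldsymbol\lambda\|^2.$$
Since $\|d\|\le CaR$ and $\mathbb E_n\|\delta\|\le C\vartheta R$,
$$\mathbb E_n\Gamma(\omega^+)-\Gamma(\omega)=\mathbb E_n\langle d,q\rangle-a\|w\|^2+O(R\mathcal D+a^2R^2).\tag{15}$$

Next, for $\boldsymbol\lambda\ge0$ and $h\in\mathbb R^{Nm}$, let
$$\psi(\boldsymbol\lambda,h)=\big\langle(-h)_+,\min\{\boldsymbol\lambda,(-h)_+\}\big\rangle.$$
We claim that $\langle\boldsymbol\lambda,p\rangle\le\psi(\boldsymbol\lambda,aq)-\psi(\boldsymbol\lambda^+,aq)$. Consider one scalar coordinate $j$.

- If $q_j\ge0$, both sides vanish.
- If $0<-aq_j\le\boldsymbol\lambda_j$, the left side vanishes and the right side is nonnegative.
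- If $\boldsymbol\lambda_j<-aq_j$, the two sides are $\boldsymbol\lambda_j(a|q_j|-\boldsymbol\lambda_j)$ and $a|q_j|\boldsymbol\lambda_j$.

This proves the claim. Moreover, $|\psi(\boldsymbol\lambda,h)-\psi(\boldsymbol\lambda,h')|\le(\|h\|+\|h'\|)\|h-h'\|$.

Let $Q(\omega)=\mathbf Ax-\mathbf b+\mathbf Lz-\mathbf L\boldsymbol\lambda$. The vectors $q$, $Q(\omega)$ and $Q(\omega^+)$ are $O(R)$. By nonexpansiveness of the projections, their mutual distances have conditional expectation $O(aR)$. Therefore
$$\langle\boldsymbol\lambda,p\rangle\lesssim\psi(\boldsymbol\lambda,a_nQ(\omega))-\psi(\boldsymbol\lambda^+,a_{n+1}Q(\omega^+)).\tag{16}$$

Define the corrected energy
$$U_n=1+\|\tilde\omega\|^2-(a_n+\vartheta_n)\Gamma(\omega)+\psi(\boldsymbol\lambda,a_nQ(\omega)).$$
The corrections are $O(aR^2)$, so $U_n\ge R^2/4$ for large $n$. The coefficient $a_n+\vartheta_n$ has summable increments. Combining (14), (15) and (16) yields
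$$U_{n+1}\lesssim U_n-\vartheta\langle d,q\rangle-a\vartheta\|w\|^2-\mathcal E+CaR\mathcal D.\tag{17}$$

**Step 4: convergence.** For $a\le1$, a coordinatewise check gives $\langle d,q\rangle\ge a\|\min\{\boldsymbol\lambda,-q\}\|^2$. In the resulting term of (17), replacing $q$ with $Q(\omega)$ costs $O(a^3R^2)$.

With the constant $C$ of (17), Young's inequality gives $CaR\mathcal D\le\mathcal E/2+O(a^3R^2)$ whenever $CaR\le\rho$. Thus
$$U_{n+1}\lesssim U_n-a\vartheta\big(\|w\|^2+\|\min\{\boldsymbol\lambda,-Q(\omega)\}\|^2\big)-\tfrac12\mathcal E+CaR\mathcal D\,\mathbb 1_{\{CaR>\rho\}}.$$
By (13), the last term is a.s. nonzero for only finitely many $n$. By Lemma 1, $U_n$ converges a.s. and the subtracted terms are summable. In particular, $R$ is bounded and $\|\omega-\omega^*\|$ converges along the beginnings of the cycles.

By (F3), $\alpha_k\|\varphi_k\|^2$ and $\|r_k\|$ are a.s. summable over all iterations. The martingale series with terms $\alpha_k\epsilon_k$ also converges a.s. Hence, by (11), the oscillation of $\omega^k$ within cycle $n$ tends to zero.

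Since $\sum_na_n\vartheta_n=\infty$, there is a.s. a subsequence of cycles along which
$$w\to0,\qquad\min\{\boldsymbol\lambda,-Q(\omega)\}\to0,\qquad\mathbf L\boldsymbol\lambda\to0,\qquad\min_k\|\varphi_k\|\to0 .$$
Any cluster point of this subsequence satisfies $\mathbb F(x)+\mathbf A^\top\boldsymbol\lambda=0$, $\mathbf L\boldsymbol\lambda=0$ and $0\le\boldsymbol\lambda\perp-Q(\omega)\ge0$. It therefore belongs to $\mathcal Z$.

Finally, $\mathcal Z$ is convex and contains a point whose primal component is interior to $\Omega$. Such points are thus dense in $\mathcal Z$, and the argument applies to each of them. By (F1), the states at the beginnings of the cycles converge a.s. to a point of $\mathcal Z$. Since the oscillations vanish, so does the whole sequence. ∎
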